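# A SHORT CONVERGENCE PROOF FOR THE INEXACT SEMI-PROXIMAL ALM IN DECENTRALIZED COMPOSITE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A semi-proximal term lets the agents of a network solve augmented Lagrangian subproblems without communicating. It can also make the natural metric of the iteration singular, so that an analysis must first control a seminorm and then recover the iterates. We give a short proof of the convergence theory of the method CFI-spALM in which this second stage disappears. The multiplier step pays for the part of the norm that the seminorm misses. As a result, all later iterates stay in an explicit ball around any KKT point, and this one estimate gives boundedness, convergence, and the passage from distance rates to iterate rates. We recover all four convergence theorems and the ergodic rates for the absolute and relative stopping rules, with no added assumption. For the relative rule, the contraction factor becomes strictly smaller.

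## 1 INTRODUCTION

Multiplier methods are a standard tool for optimization over networks. When $n$ agents hold copies $x_i$ of a common variable, the problem takes the form

$$\min_X\ \Phi(X):=\sum_{i=1}^n\big(f_i(x_i)+g_i(x_i)\big)\qquad\text{s.t.}\quad \mathcal AX=0. \tag{1}$$

Here $f_i$ is smooth and convex, $g_i$ is proper, closed and convex, and the constraint expresses consensus.

Anonymous (2026), called *the source* below, introduced CFI-spALM for this problem. Its main theorem gives convergence of the primal–dual sequence and an $O(K^{-1/2})$ KKT residual under summable local errors. Three companion theorems treat a relative stopping rule and linear rates. The proofs measure progress in a seminorm and return to a norm in separate arguments for boundedness, convergence, and the linear rate. This leads to a question: *Can the iterates be controlled in a norm from the start, even when the proximal term is singular?*

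They can, and the norm is the one in which the agents already solve their subproblems. This note contributes the following.

- We prove one trapping estimate (Lemma 1) that replaces all three recovery arguments. The main theorem follows by one summation and one convergent subsequence.
- We obtain the residual, objective, and ergodic conclusions for both rules from one summable series (Lemma 2).
- We prove the linear rate for the relative rule at the computed iterate. This removes the exact subproblem solution and a scalar maximization from the argument, and it improves the factor.

Theorems 1–4 and Corollary 1 are numbered as in the source. Appendix A proves them from the subgradient inequality, the Cauchy–Schwarz inequality, and compactness. No convergence result or lemma of the source is invoked.

## 2 RELATED WORK

Earlier analyses either apply a general theory of proximal point methods or estimate the multiplier iteration directly.

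**Semidefinite proximal point methods.** The proximal point view of multiplier methods is due to Rockafellar (1976a;b). Singular metrics are treated by Condat (2013) and Bredies et al. (2022), and more recently by Li et al. (2026) and, with Halpern acceleration, Yang et al. (2026). These works control a seminorm or a reduced iteration, then recover the remaining variables through a resolvent or a completion map. For the special structure (1), we need neither reduction nor recovery, and no maximality or fixed-point theorem.

**Direct analyses of multiplier methods.** The closest works are the source and Chen et al. (2021), who study a more general inexact proximal ALM. Inequality (7) below is the standard energy estimate, with the Lagrangian gap retained as in Chambolle & Pock (2011). Adding a multiple of $\mathcal A^{\mathsf T}\mathcal A$ to the metric is also a familiar device (Li et al., 2016; Chen et al., 2021). The source itself uses the primal part of our norm comparison to bound its error term. Our step is to keep the dual part as well, so that the estimate can be iterated in a norm.

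**Relative errors and linear rates.** The auxiliary sequence in the relative rule and its energy come from Eckstein & Silva (2013); see also Zhu et al. (2026). Viewing an inexact step as an exact step from a shifted point goes back to Rockafellar (1976b). Deducing convergence and rates from a trapping ball is classical for Fejér-type sequences (Bauschke & Combettes, 2017, Chapter 5). The distance recursion in Theorem 3 uses the argument of Luque (1984) and Leventhal (2009), as the source does, and we claim no simplification of that step.

## 3 PROBLEM SETUP AND PRELIMINARIES

### 3.1 The Iteration

All spaces are finite-dimensional. For $Q\succeq0$, write $\|u\|_Q^2:=\langle u,Qu\rangle$, and let $\operatorname{dist}_Q$ be the corresponding semidistance. For $z=(X,y)$, set

$$\mathcal T(z):=\big(\partial\Phi(X)+\mathcal A^{\mathsf T}y\big)\times\{-\mathcal AX\},\qquad \mathcal K:=\mathcal T^{-1}(0).$$

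With $F(X):=\sum_if_i(x_i)$ and $G(X):=\sum_ig_i(x_i)$, we have $\partial\Phi=\nabla F+\partial G$. Thus $\mathcal T$ is the KKT mapping of the source. We use only the following part of its standing assumptions.

**Assumption 1.** *The function $\Phi$ is proper, closed and convex, $\mathcal K\ne\emptyset$, $\rho>0$, $M\succ0$, and $S:=M-\rho\mathcal A^{\mathsf T}\mathcal A\succeq0$.*

In stacked form, CFI-spALM produces iterates $z^t=(X^t,y^t)$ and local residuals $\varepsilon^{t+1}$ with

$$\begin{aligned}\varepsilon^{t+1}&\in\partial\Phi(X^{t+1})+\mathcal A^{\mathsf T}(y^t+\rho\mathcal AX^t)+M(X^{t+1}-X^t),\\ y^{t+1}&=y^t+\rho\mathcal AX^{t+1}.\end{aligned} \tag{2}$$

We allow any starting point. Let $\Phi^\star$ be the optimal value of (1), let $P:=\operatorname{diag}(S,\rho^{-1}\mathrm I)$, and put

$$D_t:=\|z^{t+1}-z^t\|_P,\qquad d_t:=\operatorname{dist}_P(z^t,\mathcal K),\qquad \delta_t:=\|\varepsilon^t\|_{M^{-1}},\qquad \tau_t:=\sum_{j>t}\delta_j .$$

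Substituting $M=S+\rho\mathcal A^{\mathsf T}\mathcal A$ in (2) gives

$$R^{t+1}:=P(z^t-z^{t+1})+(\varepsilon^{t+1},0)\in\mathcal T(z^{t+1}),\qquad \|R^{t+1}\|\le\sqrt{\|P\|_2}\,D_t+\|\varepsilon^{t+1}\|. \tag{3}$$

### 3.2 Local Stopping Criteria

- *Absolute rule.* The agents use summable tolerances. The analysis needs only $\sum_t\delta_t<\infty$.
- *Relative rule.* Fix $B=\operatorname{diag}(B_1,\dots,B_n)$ with $0\prec B\preceq S$, and thresholds $\theta_i\in(0,1)$. Agent $i$ enforces
$$2|\langle\nu_i^t-x_i^{t+1},\varepsilon_i^{t+1}\rangle|+\|\varepsilon_i^{t+1}\|_{B_i^{-1}}^2\le\theta_i^2\|x_i^{t+1}-x_i^t\|_{B_i}^2,$$
where $\nu^0=X^0$ and $\nu^{t+1}=\nu^t-B^{-1}\varepsilon^{t+1}$. With $\theta:=\max_i\theta_i$, summation over the agents gives
$$2|\langle\nu^t-X^{t+1},\varepsilon^{t+1}\rangle|+\|\varepsilon^{t+1}\|_{B^{-1}}^2\le\theta^2D_t^2. \tag{4}$$

## 4 THE PROPOSED ANALYSIS

This section states two lemmas that do not depend on the stopping rule. Assumption 1 and iteration (2) are in force from now on.

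### 4.1 A Trapping Estimate

For $z^\star=(X^\star,y^\star)\in\mathcal K$, define the convex function

$$\Gamma(X):=\Phi(X)-\Phi(X^\star)+\langle y^\star,\mathcal AX\rangle .$$

If $R=(v+\mathcal A^{\mathsf T}y,-\mathcal AX)$ with $v\in\partial\Phi(X)$, then $\mathcal AX^\star=0$ gives $\langle R,z-z^\star\rangle=\langle v,X-X^\star\rangle+\langle y^\star,\mathcal AX\rangle$. The subgradient inequalities for $-\mathcal A^{\mathsf T}y^\star$ at $X^\star$ and for $v$ at $X$ therefore read

$$0\le\Gamma(X)\le\langle R,z-z^\star\rangle\qquad\text{for }R\in\mathcal T(z). \tag{5}$$

The left inequality holds for every $X$, so $\Phi(X^\star)=\Phi^\star$. We measure the iterates with

$$H:=\operatorname{diag}(M,\rho^{-1}\mathrm I),\qquad H\succ0,\quad H\succeq P. \tag{6}$$

**Lemma 1 (Trapping).** *For every $z^\star\in\mathcal K$ and $t\ge0$,*

$$\|z^{t+1}-z^\star\|_P^2+D_t^2+2\Gamma(X^{t+1})\le\|z^t-z^\star\|_P^2+2\langle\varepsilon^{t+1},X^{t+1}-X^\star\rangle, \tag{7}$$

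*and*

$$\|z^k-z^\star\|_H\le\|z^t-z^\star\|_P+2\tau_t\qquad\text{for all }k>t. \tag{8}$$

**Remark 1 (Role of $H$).** The left side of (8) is a norm, while the right side requires only the seminorm. Taking $t=0$ gives boundedness. Taking $z^\star$ to be an accumulation point gives convergence. Taking the infimum over $z^\star$ gives rates for the iterates.

### 4.2 A Common Summability Criterion

Each stopping rule will be shown to satisfy the hypothesis of the next lemma. Both lemmas are proved in Appendix A.1.

**Lemma 2 (Summability).** *Suppose that $\{z^t\}$ is bounded and that $\sum_{t\ge1}\big(\|R^t\|^2+\Gamma(X^t)\big)<\infty$ for some $z^\star\in\mathcal K$. Then:*

*(a) $\mathcal AX^t$, $\operatorname{dist}(0,\partial\Phi(X^t)+\mathcal A^{\mathsf T}y^t)$ and $\operatorname{dist}(0,\mathcal T(z^t))$ tend to zero.*

*(b) All accumulation points of $\{z^t\}$ lie in $\mathcal K$, $d_t\to0$, and $\Phi(X^t)\to\Phi^\star$.*

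*(c) $\min_{1\le t\le K}\operatorname{dist}(0,\mathcal T(z^t))\le\big(K^{-1}\sum_{t\ge1}\|R^t\|^2\big)^{1/2}$ for all $K\ge1$.*

*(d) The averages $\widehat X^K:=K^{-1}\sum_{t=1}^KX^t$ satisfy $\|\mathcal A\widehat X^K\|+|\Phi(\widehat X^K)-\Phi^\star|=O(1/K)$.*

## 5 SUBLINEAR CONVERGENCE UNDER CONVEXITY

The results of this section need no error bound. Their proofs are in Appendices A.2 and A.3.

### 5.1 Convergence for the Absolute Rule

We begin with the main theorem, in which $S$ may be singular.

**Theorem 1 (Absolute rule).** *If $\sum_t\delta_t<\infty$, then:*

*(i) $z^t$ converges to some $\bar z=(\bar X,\bar y)\in\mathcal K$.*

*(ii) $\varepsilon^t\to0$, $\mathcal AX^t\to0$, and $\operatorname{dist}(0,\partial\Phi(X^t)+\mathcal A^{\mathsf T}y^t)\to0$.*

*(iii) $\Phi(X^t)\to\Phi(\bar X)=\Phi^\star$.*

*(iv) For some constant $C_{\rm abs}$ and all $K\ge1$, $\min_{1\le t\le K}\operatorname{dist}(0,\mathcal T(z^t))\le C_{\rm abs}/\sqrt K$.*

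### 5.2 Convergence for the Relative Rule

Under the relative rule, the sequence $\nu^t$ absorbs the errors. Define

$$\mathcal E_t(z^\star):=\|z^t-z^\star\|_P^2+\|\nu^t-X^\star\|_B^2,\qquad c_{\rm rel}:=\sqrt{\|P\|_2}+\theta\sqrt{\|B\|_2}.$$

**Theorem 2 (Relative rule).** *Under the relative rule, $\mathcal E_{t+1}(z^\star)+(1-\theta^2)D_t^2\le\mathcal E_t(z^\star)$ for all $z^\star\in\mathcal K$. Moreover:*

*(i) $\{z^t\}$ and $\{\nu^t\}$ are bounded.*

*(ii) $\varepsilon^t$, $\mathcal AX^t$, $\operatorname{dist}(0,\partial\Phi(X^t)+\mathcal A^{\mathsf T}y^t)$ and $\operatorname{dist}(0,\mathcal T(z^t))$ tend to zero.*

*(iii) All accumulation points of $\{z^t\}$ lie in $\mathcal K$, $d_t\to0$, and $\Phi(X^t)\to\Phi^\star$.*

*(iv) For all $z^\star\in\mathcal K$ and $K\ge1$,*

$$\min_{1\le t\le K}\operatorname{dist}(0,\mathcal T(z^t))\le c_{\rm rel}\sqrt{\frac{\mathcal E_0(z^\star)}{(1-\theta^2)K}}.$$

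Both proofs verify the hypothesis of Lemma 2, so its part (d) gives the following at once.

**Corollary 1 (Ergodic primal rates).** *Under either rule, $\|\mathcal A\widehat X^K\|=O(1/K)$ and $|\Phi(\widehat X^K)-\Phi^\star|=O(1/K)$.*

## 6 LINEAR CONVERGENCE UNDER ERROR BOUNDS

An error bound makes $d_t$ decay geometrically, and (8) passes this rate to the iterates. The proofs are in Appendices A.4–A.6.

### 6.1 Convergence for the Absolute Rule

Here the error bound is needed only near the limit given by Theorem 1.

**Theorem 3 (Absolute rule).** *Let $\delta_t\le C\beta^t$ with $C>0$ and $0<\beta<1$, and let $\bar z=\lim z^t$. Suppose that, for some $\kappa>0$,*

$$\operatorname{dist}(z,\mathcal K)\le\kappa\operatorname{dist}(0,\mathcal T(z))\qquad\text{for all }z\text{ near }\bar z. \tag{9}$$

*Put $a:=\kappa\|P\|_2$, $q_a:=a/\sqrt{1+a^2}$ and $r:=\max\{q_a,\beta\}$. Let $b_t:=r^t$ if $q_a\ne\beta$, and $b_t:=tr^t$ otherwise. Then $d_{t+1}\le q_ad_t+C\beta^{t+1}$ for all large $t$, and*

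$$d_t+\|z^t-\bar z\|+\|\mathcal AX^t\|+\|R^t\|=O(b_t).$$

*In particular, this sum is $O(\widehat q^{\,t})$ for every $\widehat q\in(r,1)$.*

### 6.2 Convergence for the Relative Rule

The relative rule forces $P\succ0$. Like the source, we assume that for some $r_0>0$ and $\kappa>0$,

$$\operatorname{dist}_P(z,\mathcal K)\le\kappa\operatorname{dist}_{P^{-1}}(0,\mathcal T(z))\qquad\text{whenever }\operatorname{dist}_P(z,\mathcal K)\le r_0. \tag{10}$$

**Theorem 4 (Relative rule).** *Assume the relative rule and (10). Put $\sigma:=\sqrt{1+\kappa^2}$ and $c:=\theta/(1-\theta)$. If $\theta<(1+\kappa+\sigma)^{-1}$, then*

$$\chi:=\frac{\kappa}{\sigma-c}\ <\ \chi_{\rm rel}:=\frac{\kappa+c}{\sigma}\ <\ 1,$$

*and $d_{t+1}\le\chi d_t$ for all large $t$. Moreover, for some $\bar z\in\mathcal K$,*

$$\|z^t-\bar z\|+\|\mathcal AX^t\|+\|R^t\|=O(\chi^t).$$

The source proves these conclusions under the same hypotheses, with the larger factor $\chi_{\rm rel}$.

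## 7 CONCLUSION

The iterates of CFI-spALM obey a trapping estimate in a positive definite metric, whether or not the semi-proximal term is singular. That estimate and a telescoping sum prove the main convergence theorem, and the same tools shorten the proofs of its companions. Smoothness and the network structure matter for carrying out the local solves, but the outer analysis uses neither.

## APPENDIX

## A PROOFS OF THE THEORETICAL RESULTS

### A.1 The Common Lemmas

*Proof of Lemma 1.* By (3) and (5),

$$\Gamma(X^{t+1})\le\langle P(z^t-z^{t+1}),z^{t+1}-z^\star\rangle+\langle\varepsilon^{t+1},X^{t+1}-X^\star\rangle .$$

Twice the first inner product equals $\|z^t-z^\star\|_P^2-\|z^{t+1}-z^\star\|_P^2-D_t^2$. This proves (7).

Now let $h:=\|z^{t+1}-z^\star\|_H$. The multiplier update gives $\rho\|\mathcal AX^{t+1}\|^2=\rho^{-1}\|y^{t+1}-y^t\|^2\le D_t^2$. Using $\mathcal AX^\star=0$, then (7) and $\|X^{t+1}-X^\star\|_M\le h$, we get

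$$h^2=\|z^{t+1}-z^\star\|_P^2+\rho\|\mathcal AX^{t+1}\|^2\le\|z^t-z^\star\|_P^2+2\delta_{t+1}h .$$

Hence $h\le\|z^t-z^\star\|_P+2\delta_{t+1}$: this is clear if $h\le\|z^t-z^\star\|_P$, and otherwise follows on dividing by $h$. Since $P\preceq H$, the bound can be iterated, which gives (8). □

*Proof of Lemma 2.* Parts (a) and (c) hold because $R^t\in\mathcal T(z^t)$ is square-summable.

For (b), the graph of $\mathcal T$ is closed, since lower semicontinuity lets us pass to the limit in the subgradient inequality. As $R^t\to0$, all accumulation points lie in $\mathcal K$, and boundedness gives $d_t\to0$. Also $\Phi(X^t)-\Phi^\star=\Gamma(X^t)-\langle y^\star,\mathcal AX^t\rangle\to0$.

For (d), the multiplier update and the convexity of $\Gamma$ give

$$\mathcal A\widehat X^K=\frac{y^K-y^0}{\rho K},\qquad 0\le\Gamma(\widehat X^K)\le\frac1K\sum_{t\ge1}\Gamma(X^t).$$

Both are $O(1/K)$, and hence so is $\Phi(\widehat X^K)-\Phi^\star=\Gamma(\widehat X^K)-\langle y^\star,\mathcal A\widehat X^K\rangle$. □

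### A.2 Absolute Rule under Convexity

*Proof of Theorem 1.*

**Step 1: Summation.** Fix $z^\star\in\mathcal K$. By (8) with $t=0$, the iterates are bounded. Since $\sum_t\|\varepsilon^t\|<\infty$, the error terms in (7) are then absolutely summable, and telescoping gives $\sum_t\big(D_t^2+2\Gamma(X^{t+1})\big)<\infty$. By (3), $\sum_t\|R^t\|^2<\infty$. Lemma 2 now yields (ii), (iv), and $\Phi(X^t)\to\Phi^\star$.

**Step 2: Convergence.** Choose a subsequence $z^{t_j}\to\bar z$. Lemma 2(b) gives $\bar z\in\mathcal K$, so $\Phi(\bar X)=\Phi^\star$. By (8),

$$\sup_{k>t_j}\|z^k-\bar z\|_H\le\|z^{t_j}-\bar z\|_P+2\tau_{t_j}\longrightarrow0 .$$

This proves (i) and completes (iii). □

### A.3 Relative Rule under Convexity

*Proof of Theorem 2.* The update of $\nu^t$ gives

$$\|\nu^{t+1}-X^\star\|_B^2=\|\nu^t-X^\star\|_B^2-2\langle\varepsilon^{t+1},\nu^t-X^\star\rangle+\|\varepsilon^{t+1}\|_{B^{-1}}^2 .$$

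Adding this to (7) and applying (4), we obtain

$$\mathcal E_{t+1}(z^\star)+(1-\theta^2)D_t^2+2\Gamma(X^{t+1})\le\mathcal E_t(z^\star).$$

This proves the descent inequality and, since $P\succ0$ and $B\succ0$, part (i). Telescoping gives $\sum_t\Gamma(X^{t+1})<\infty$ and $\sum_tD_t^2\le\mathcal E_0(z^\star)/(1-\theta^2)$.

By (4), $\|\varepsilon^{t+1}\|\le\theta\sqrt{\|B\|_2}\,D_t\to0$. By (3), $\|R^{t+1}\|\le c_{\rm rel}D_t$. Lemma 2 therefore yields (ii)–(iv). □

### A.4 Two Common Estimates for Linear Rates

Both linear rate proofs use the following consequences of (5) and (8).

**Lemma 3.** *(a) If $P(w-z)\in\mathcal T(z)$, then $\operatorname{dist}_P(z,\mathcal K)^2+\|w-z\|_P^2\le\operatorname{dist}_P(w,\mathcal K)^2$.*

*(b) Let $b_t=r^t$ or $b_t=tr^t$, with $0<r<1$. If $d_t+\tau_t=O(b_t)$, then $z^t\to\bar z\in\mathcal K$ and $\|z^t-\bar z\|+\|\mathcal AX^t\|+\|R^t\|=O(b_t)$.*

*Proof.* (a) Expand $\|(w-z)+(z-z^\star)\|_P^2$. The cross term is nonnegative by (5). Take the infimum over $z^\star\in\mathcal K$.

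(b) Theorem 1 supplies the limit $\bar z$. For each $z^\star\in\mathcal K$, the closed ball in (8) contains both $z^{t+1}$ and $\bar z$. Taking the infimum of its diameter gives

$$\|z^{t+1}-\bar z\|_H\le2d_t+4\tau_t .$$

Since $b_{t-1}=O(b_t)$, we get $\|z^t-\bar z\|=O(b_t)$. The definition (3) and $\delta_t\le\tau_{t-1}$ give the same rate for $R^t$, whose second block is $-\mathcal AX^t$. □

### A.5 Absolute Rule under the Error Bound

*Proof of Theorem 3.*

**Step 1: Distance recursion.** Let $\tilde z=(\tilde X,\tilde y)$ be the result of step (2) from $z^t$ with zero residual. It exists because the first line of (2) is then the optimality condition of a proper, closed, strongly convex function. As in (3), $P(z^t-\tilde z)\in\mathcal T(\tilde z)$.

Put $u:=X^{t+1}-\tilde X$. Subtracting the two instances of (2) and using the monotonicity of $\partial\Phi$ gives $\|u\|_M^2\le\langle\varepsilon^{t+1},u\rangle$. Since $z^{t+1}-\tilde z=(u,\rho\mathcal Au)$,

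$$\|z^{t+1}-\tilde z\|_P=\|u\|_M\le\delta_{t+1}.$$

In particular $u\to0$, so $\tilde z\to\bar z$ and (9) applies at $\tilde z$ for all $t\ge t_0$, say. For these $t$,

$$\operatorname{dist}_P(\tilde z,\mathcal K)\le\sqrt{\|P\|_2}\,\kappa\,\|P(z^t-\tilde z)\|\le a\|z^t-\tilde z\|_P .$$

Lemma 3(a) then gives $\operatorname{dist}_P(\tilde z,\mathcal K)\le q_ad_t$. Hence $d_{t+1}\le q_ad_t+C\beta^{t+1}$.

**Step 2: Rates.** Unrolling the recursion gives

$$d_t\le q_a^{t-t_0}d_{t_0}+C\sum_{j=t_0+1}^tq_a^{t-j}\beta^j=O(b_t).$$

Since $\tau_t=O(\beta^t)$, Lemma 3(b) finishes the proof. □

### A.6 Relative Rule under the Error Bound

*Proof of Theorem 4.* The hypothesis on $\theta$ is equivalent to $c<(\sigma+\kappa)^{-1}=\sigma-\kappa$. Hence $c<c\sigma<1$ and $\chi<1$. Adding $c>0$ to the numerator and denominator of $\chi$ gives $\chi<\chi_{\rm rel}<1$.

**Step 1: A shifted starting point.** Set

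$$w:=z^t+P^{-1}(\varepsilon^{t+1},0),\qquad s:=\|w-z^{t+1}\|_P,\qquad e:=\|w-z^t\|_P .$$

Then $P(w-z^{t+1})=R^{t+1}\in\mathcal T(z^{t+1})$ and $s=\|R^{t+1}\|_{P^{-1}}$. Since $M\succeq S\succeq B$, (4) gives

$$\delta_{t+1}\le e=\|\varepsilon^{t+1}\|_{S^{-1}}\le\theta D_t\le\theta(s+e).$$

Thus $e\le cs$, and Lemma 3(a) yields

$$\sqrt{d_{t+1}^2+s^2}\le\operatorname{dist}_P(w,\mathcal K)\le d_t+cs. \tag{11}$$

**Step 2: Contraction.** By Theorem 2, $d_t\to0$, so (10) gives $d_{t+1}\le\kappa s$ for all large $t$. The Cauchy–Schwarz inequality and (11) give $\kappa d_{t+1}+s\le\sigma(d_t+cs)$. Therefore

$$\sigma d_t\ \ge\ \kappa d_{t+1}+(1-c\sigma)s\ \ge\ \frac{\sigma(\sigma-c)}{\kappa}\,d_{t+1},$$

which is $d_{t+1}\le\chi d_t$.

**Step 3: Rates.** Inequality (11) also gives $s\le d_t/(1-c)$, so $\delta_{t+1}\le cs=O(\chi^t)$. Hence $d_t+\tau_t=O(\chi^t)$, and Lemma 3(b) applies. □
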